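# Censored Composite Quantile Screening under Dependent Censoring and Adversarial Outliers: A Locally Exact Signal Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Li proved a sure screening property for the censored composite conditional quantile coefficient (cCCQC). Their theorem requires coefficients of order $n^{t-1/2}$ with $t>0$, independent censoring and smooth distributions. We strengthen it in two steps. First, assuming only that observed event times have no atoms, we show that coefficients of order $n^{-1}\log p+\varepsilon_0^2+\varepsilon^2$ suffice, even if an adversary replaces a fraction $\varepsilon_0$ of the responses and a fraction $\varepsilon$ of every covariate. Second, we determine which signals can be screened, direction by direction and with sharp constants. This step assumes continuous covariates, clean responses, a known $\varepsilon\to0$, $\log p=o(n)$, and fewer than $d\le p^{1-\kappa}$ permitted false selections. A modified rule succeeds when the signal functions stay outside an explicit convex set. Near any null law with conditional density bounded above and below, no rule succeeds uniformly near any point of that set. This also gives the exact local minimax level of the cCCQC.

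**Keywords:** high-dimensional survival data; sure screening property; covariate-dependent censoring; adversarial contamination; minimax lower bound

**2020 Mathematics Subject Classification:** 62H20, 62N03, 62G35

## 1 Introduction

Sure independence screening [1] reduces a large set of predictors by ranking a marginal measure of association. Model-free versions for censored responses use quantile regression [2], weighted rank correlation [3], conditional quantile coefficients [4] and, recently, Chatterjee's correlation [5]. Xu et al. [6] use a Gehan-type statistic to accommodate covariate-dependent censoring. The typical guarantee, as in [5], requires the active measures to exceed $n^{-\kappa}$ for some $\kappa<1/2$, under a condition on follow-up.

Liu and Li [7] integrated the coefficient of Wu and Yin [4] over quantile levels to obtain the cCCQC. They assume that censoring is independent of the response and covariates, together with smoothness and follow-up conditions. Their Theorem 1 shows that coefficients of order $n^{t-1/2}$ are retained, with an error bound containing the term $|\mathcal A|\exp(-c_1n^{2t})$. They also describe the method as robust to outliers, but their theorems concern uncontaminated samples.

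Sharper results exist in other settings. For complete data, Drton et al. [8] obtained rate-optimal independence tests from maxima of degenerate rank statistics. Exact support recovery boundaries are known in sequence models [9, 10] and chi-square models [11]. Our sum $a+b$ below has the form found in those models. To our knowledge, no earlier work identifies the set of recoverable signals for censored screening, with or without outliers.

In this paper we first prove a finite-sample version of the theorem in [7], for the same statistic. It needs no independence, smoothness or follow-up condition, and it allows adversarial outliers. We then replace the lower bound on the coefficient by a condition on the function whose squared norm is the coefficient, and show that this condition is locally unimprovable. In some directions it is met by coefficients smaller than the minimax level by any prescribed factor.

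Several ideas come from elsewhere. The weights are Efron's redistribution of mass [12], as used in [4, 13]. Our stability lemma uses the principle of Crandall and Tartar [14] that order preservation and mass conservation give $L^1$ control. The contaminated pair in the lower bound follows Huber [15], and shrinking contamination neighbourhoods are classical [16]. Efficiency in every direction was studied for goodness-of-fit tests by Inglot and Ledwina [17].

Section 2 gives the procedures and theorems, and Section 3 gives closed-form examples. Proofs are in the Appendices.

## 2 Method

### 2.1 The Coefficient under General Censoring

Let $Y$ be the response, $C$ the censoring time and $\mathbf z=(Z_1,\dots,Z_p)^\top$ the covariates. Put $X=\min(Y,C)$, $\Delta=I(Y<C)$ and $O=(X,\Delta)$. The clean sample consists of $n$ independent copies of $(O,\mathbf z)$, whose law may change with $n$.

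**Assumption 1** $\mathsf P(X=t,\Delta=1)=0$ for every $t$.

Define $\Lambda(t)=\int_{-\infty}^t \mathrm d\mathsf P(X\le x,\Delta=1)/\mathsf P(X\ge x)$ and $F=1-e^{-\Lambda}$. Under independent censoring, $F$ is the distribution function of $Y$ on the observable range. Let

$$W_\tau(u,\delta)=\delta I(u<\tau)+(1-\delta)\frac{(\tau-u)_+}{1-u},\qquad \psi(O)(\tau)=\tau-W_\tau(F(X),\Delta).$$

We regard $\psi=\psi(O)$ as an element of $H=L^2[\delta^*,1-\delta^*]$, where $0\le\delta^*<1/2$. The norm of $H$ is $\|\cdot\|$, so $\|\psi\|\le1$. With $F_k$ the law of $Z_k$, the *signal function* and the cCCQC are

$$T_k(z)=\mathsf E\{\psi I(Z_k<z)\},\qquad \omega_k=\|T_k\|_k^2=\int\|T_k(z)\|^2\,\mathrm dF_k(z).\tag{1}$$

Let $v=-\log(1-\tau)$, and let $M(t)=\Delta I(X\le t)-\Lambda(X\wedge t)$ be the counting process martingale. Direct integration gives

$$\psi(\tau)=-\int I\{\Lambda(t)<v\}\,e^{\Lambda(t)-v}\,\mathrm dM(t).\tag{2}$$

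Hence $\mathsf E\psi=0$, and $\omega_k=0$ whenever the cause-specific hazard given $Z_k$ is free of $Z_k$. This holds if $Y$ is independent of $(C,Z_k)$, however strongly $Z_k$ affects $C$. Under informative censoring, $\omega_k$ describes that hazard rather than the unidentified law of $Y$.

An adversary who sees the whole sample may replace at most $\varepsilon_0n$ responses and, in each covariate, at most $\varepsilon n$ entries. Different covariates may be altered in different rows. Primes denote the resulting data.

Order the $X_i'$, breaking ties by index. Let $\hat u_i$ be the Kaplan–Meier distribution function at observation $i$, and put $\hat\psi_i(\tau)=\tau-W_\tau(\hat u_i,\Delta_i')$. Write $\|y\|_{k,n}^2=n^{-1}\sum_j\|y(Z_{jk}')\|^2$, and define

$$\hat T_k(z)=\frac1n\sum_{i=1}^n\hat\psi_iI(Z_{ik}'<z),\qquad \hat\omega_k=\|\hat T_k\|_{k,n}^2.\tag{3}$$

In the setting of [7], $\omega_k$ and $\hat\omega_k$ are the quantities in their equations (4) and (5).

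### 2.2 A Screening Procedure

Let $\mathcal A$ be the set of predictors to be retained. In [7] it consists of the $k$ for which $\mathsf P(Y>t\mid\mathbf z)$ depends on $Z_k$. Our upper bounds hold for any set satisfying the stated signal condition. Put $\hat{\mathcal A}_\rho=\{k:\hat\omega_k\ge\rho\}$.

**Theorem 1** (Sure Screening Property) Under Assumption 1, for every $k$ and $x>0$, with probability at least $1-4e^{-x}$,

$$|\hat\omega_k^{1/2}-\omega_k^{1/2}|\le9\varepsilon_0+4\varepsilon+(16+10\sqrt x)/\sqrt n.\tag{4}$$

Suppose that $\sqrt\rho\ge5(9\varepsilon_0+4\varepsilon+16/\sqrt n)$ and $\min_{k\in\mathcal A}\omega_k\ge2\rho$. Then

$$\mathsf P(\mathcal A\subseteq\hat{\mathcal A}_\rho)\ge1-4|\mathcal A|e^{-n\rho/2500}.$$

Moreover, with probability at least $1-4pe^{-n\rho/2500}$, no $k$ with $\omega_k\le\rho/4$ is selected.

For clean data and $\rho=cn^{t-1/2}$, the exponent $n^{2t}$ of [7] becomes $n^{t+1/2}$, and every $t>-1/2$ is allowed. Inequality (4) also gives rank consistency once the gap in $\omega_k^{1/2}$ exceeds a constant multiple of $\sqrt{\log p/n}+\varepsilon_0+\varepsilon$.

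### 2.3 A Procedure with a Locally Exact Signal Condition

From now on $\delta^*=0$, $\varepsilon_0=0$, and the bound $\varepsilon$ is known. We permit fewer than $d$ selections from $\mathcal N=\{k:\omega_k=0\}$. When $\mathcal N=\mathcal A^c$, the choice $d=1$ is exact recovery.

**Assumption 2** Every $F_k$ is continuous.

**Assumption 3** As $n\to\infty$, we have $p\to\infty$, $\log p=o(n)$ and $\varepsilon\to0$. Also $1\le|\mathcal A|\le s\le p/2$, and $1\le d\le p^{1-\kappa}$ for a fixed $\kappa\in(0,1)$.

No condition is placed on the dependence among covariates. Set

$$a=\sqrt{2\log(p/d)/n},\qquad b=\sqrt{2\log s/n},\qquad r=a+\varepsilon.$$

Fix a nonrandom partition of the response space into $J$ cells, with $J=o(\log p)$ and $J\log p=o(n)$. The choice $J=1$ is allowed. Let $B(O)$ be the cell containing $O$, and put

$$G_k(z\mid B)=\mathsf P(Z_k<z\mid O\in B),\qquad \zeta_k=\psi\{I(Z_k<\cdot)-G_k(\cdot\mid B(O))\}.$$

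In the Hilbert space with norm $\|\cdot\|_k$, define

$$\mathcal E_k=\{\mathsf E(g\zeta_k):\mathsf Eg^2\le1\},$$

$$\mathcal C_k=\overline{\operatorname{conv}}\big\{\psi^*[I(z<\cdot)-I(z'<\cdot)]:\ \psi^*\in\operatorname{supp}\psi(O),\ z,z'\in\mathbb R\big\},$$

$$K_k=(a+b)\mathcal E_k+2\varepsilon\,\mathcal C_k.\tag{5}$$

The ellipsoid $\mathcal E_k$ describes sampling noise, and $\mathcal C_k$ describes the effect of outliers. Both are symmetric and convex.

These sets have sample versions. Let $\hat G_k(\cdot\mid B)$ be the within-cell empirical counterpart of $G_k$, computed from the $Z'_{ik}$. Put

$$\hat\zeta_{ik}=\hat\psi_i\{I(Z_{ik}'<\cdot)-\hat G_k(\cdot\mid B(O_i))\},\qquad \hat{\mathcal E}_k=\Big\{\frac1n\sum_ig_i\hat\zeta_{ik}:\frac1n\sum_ig_i^2\le1\Big\}.$$

Let $\hat{\mathcal C}$ be the convex hull of the functions $n^{-1}\sum_{i\in S}\hat\psi_i\{I(z_i<\cdot)-I(z_i'<\cdot)\}$, over all $|S|\le\varepsilon n$ and real $z_i,z_i'$. For a fixed $\eta>0$, define

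$$\hat D_k=\inf_{y\in a\hat{\mathcal E}_k+\hat{\mathcal C}}\|\hat T_k-y\|_{k,n},\qquad \hat{\mathcal A}^*=\{k:\hat D_k>\eta r\}.\tag{6}$$

Thus the distance from the origin in (3) is replaced by the distance from a convex set. The rule does not use $s$ or a model for censoring.

**Theorem 2** (Sure Screening outside $K_k$) Suppose that Assumptions 1–3 hold and that $\inf_{y\in K_k}\|T_k-y\|_k\ge2\eta r$ for every $k\in\mathcal A$. Then, uniformly over such laws and over all adversaries,

$$\mathsf P\big(\mathcal A\subseteq\hat{\mathcal A}^*,\ |\hat{\mathcal A}^*\cap\mathcal N|<d\big)\to1.$$

For the converse, fix a law $P_0$ of a pair $(O,Z)$ that satisfies Assumption 1, has $P_0(\Delta=1)>0$, and has zero cCCQC. Suppose that $Z$ has a conditional density $f_0(z\mid O)$ on $[0,1]$, bounded away from zero and infinity. Such a $Z$ may affect censoring. Define $\|\cdot\|_0$, $\mathcal E_0$, $\mathcal C_0$ and $K_0$ as above, using

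$$\zeta_0=\psi\{I(Z<\cdot)-P_0(Z<\cdot\mid O)\}.$$

**Theorem 3** (Impossibility inside $K_0$) Suppose that Assumption 3 holds, and fix $e\in\mathcal E_0$, $c\in\mathcal C_0$ and $\eta>0$. For large $n$ there is a conditional density $f_1$, with $\sup|f_1/f_0-1|=O(r)$, that has the following two properties.

(i) Its signal function satisfies $\|T-(a+b)e-2\varepsilon c\|_0\le\eta r$.

(ii) Let $O$ have its law under $P_0$, and let $\mathcal A$ be a uniformly chosen set of size $s$. Given $O$, let the $Z_k$ be independent, with density $f_1$ for $k\in\mathcal A$ and $f_0$ otherwise. Then there is an adversary against which every rule $\hat{\mathcal A}$ satisfies

$$\mathsf P(\mathcal A\subseteq\hat{\mathcal A},\ |\hat{\mathcal A}\setminus\mathcal A|<d)\to0.$$

For suitable partitions, the sets $K_k$ of these models are within $o(r)$ of $K_0$ (Appendix C). Since $\eta$ is arbitrary, the two theorems match in every direction.

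By Tsiatis [18], the models in (ii) can be realized with $Y$ and $C$ independent given $\mathbf z$, allowing infinite latent times. If $f_0\equiv1$ and $T\ne0$, then $\mathcal A$ is exactly the active set in the sense of [7]. Indeed, the hazard given $\mathbf z$ is free of $\mathbf z_{\mathcal A^c}$, is symmetric in $\mathbf z_{\mathcal A}$, and cannot be free of $\mathbf z_{\mathcal A}$ by (2). For other $f_0$, $\mathcal A$ is to be read as the marginally active set. We do not claim the lower bound in the smaller model where $C$ is known to be independent of $(Y,\mathbf z)$.

We can now find the best condition that involves $\omega_k$ alone. Let $\delta_n\to0$ with $r=o(\delta_n)$. Let $\mathcal M(\rho)$ be the class of models satisfying Assumption 2 in which:

- $O$ has its law under $P_0$, $|\mathcal A|=s$, and $\omega_k=0$ for $k\notin\mathcal A$;
- for $k\in\mathcal A$, $\omega_k\ge\rho$ and the conditional density of $Z_k$ is within a factor $1\pm\delta_n$ of $f_0$.

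**Corollary 4** (Exact Local Minimax Level) Suppose that Assumption 3 holds. Put $\rho^*=\max_{y\in K_0}\|y\|_0^2$ and fix $\gamma\in(0,1)$. For small $\eta$ and suitable partitions, rule (6) succeeds with probability tending to one, uniformly over $\mathcal M((1+\gamma)\rho^*)$. Over $\mathcal M((1-\gamma)\rho^*)$, the worst-case success probability of every rule tends to zero. If $\lambda_1$ is the largest eigenvalue of $\mathsf E_0(\zeta_0\otimes\zeta_0)$, then

$$\lambda_1(a+b)^2+\tfrac43\varepsilon^2\le\rho^*\le\big\{\sqrt{\lambda_1}(a+b)+2\varepsilon/\sqrt3\big\}^2.\tag{7}$$

In particular, the order $n^{-1}\log p+\varepsilon^2$ in Theorem 1 cannot be improved. When $a=o(\varepsilon)$, we have $\rho^*\sim4\varepsilon^2/3$ for every such $P_0$.

## 3 Examples

Both examples are exact calculations. There is no censoring, $f_0\equiv1$, $J=1$ and $U=F(Y)$. Then $\mathsf E_0(\zeta_0\otimes\zeta_0)$ is a product of two Brownian bridge covariances. Hence $\mathcal E_0$ has semi-axes $(\pi^2jl)^{-1}$ along $\phi_{jl}=2\sin(j\pi\tau)\sin(l\pi z)$. Fix $j,l\ge1$, and let the active covariates have conditional density $1+2\vartheta\cos(j\pi U)\cos(l\pi z)$, with $\vartheta\to0$. Their signal function is $-\vartheta\phi_{jl}/(\pi^2jl)$.

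**Example 1** Let $\varepsilon=0$, so that $\rho^*=(a+b)^2/\pi^4$. By Theorem 2 with small $\eta$, it suffices that $|\vartheta|\ge(1+\gamma)(a+b)$. Equivalently,

$$\omega_k\ge(1+\gamma)^2\rho^*/(jl)^2.$$

For a scale effect, $(j,l)=(2,1)$, or a U-shaped effect, $(j,l)=(1,2)$, this is a quarter of the level that any condition on $\omega_k$ alone must demand. The gain is unbounded as $jl$ increases.

**Example 2** Let $\varepsilon>0$. The support function of $\mathcal C_0$ at $\phi_{jl}$ is $4/(\pi^2jl)$. The distance from the signal function to $K_0$ is therefore at least $(|\vartheta|-a-b-8\varepsilon)/(\pi^2jl)$. So $|\vartheta|\ge(1+\gamma)(a+b+8\varepsilon)$ suffices for small $\eta$.

## Appendix A: Proof of Theorem 1

We write $\mathbb P_n$ for the average over the clean sample, $P$ for expectation, and $\psi_i=\psi(O_i)$. We use two concentration inequalities.

*McDiarmid [19].* If changing one of $n$ independent arguments changes a function by at most $m/n$, then it exceeds its mean by more than $m\sqrt{x/(2n)}$ with probability at most $e^{-x}$.

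*Bousquet [20].* Let $S=\sup_f\mathbb P_nf$ over a countable class with $Pf=0$, $|f|\le m$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-x}$,

$$S\le\mathsf ES+\sqrt{2x(\sigma^2+2m\,\mathsf ES)/n}+mx/(3n).$$

**Lemma 5** For any sample and $\tau\in(0,1)$, the weights $\hat W_i=W_\tau(\hat u_i,\Delta_i)$ satisfy $0\le n\tau-\sum_i\hat W_i\le1$. Replacing one response changes the vector $(\hat W_i)$ by at most $9$ in $\ell^1$.

**Proof** Label the observations in increasing order, and put $\hat u_0=0$. While $\hat u_i<1$, the ratio $(n-i)/(1-\hat u_i)$ is unchanged at an event and falls by $1/(1-\hat u_i)$ at a censored observation. Let $j$ be the first index with $\hat u_j\ge\tau$, or $j=n+1$ if there is none. Then

$$\sum_{i<j}\frac{1-\Delta_i}{1-\hat u_i}=n-\frac{n-j+1}{1-\hat u_{j-1}}.$$

For $i<j$ we have $1-\hat W_i=(1-\Delta_i)(1-\tau)/(1-\hat u_i)$, and for $i\ge j$ we have $\hat W_i=0$. Therefore

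$$n\tau-\sum_i\hat W_i=(n-j+1)\frac{\tau-\hat u_{j-1}}{1-\hat u_{j-1}}\in[0,1].$$

Now consider two operations on one observation: changing it from an event to a censoring, and moving it to the right when it is censored. Either operation weakly decreases all other $\hat u_i$, and so weakly increases all other weights. The sum of all weights changes by at most $1$, and so does the weight of the altered observation. The other weights thus increase by at most $2$ in total, and the $\ell^1$ change is at most $3$. Any replacement consists of at most three such operations or their inverses. □

**Lemma 6** Let $\tilde\psi_i$ be $\hat\psi_i$ computed from the clean responses, and put $R_n=\|n^{-1}\sum_i|\tilde\psi_i-\psi_i|\,\|$. Then $\mathsf ER_n\le12/\sqrt n$. With probability at least $1-e^{-x}$, $R_n\le(12+\sqrt{50x})/\sqrt n$.

**Proof** Label the observations in increasing order, and let $\tilde u_i$ be the clean Kaplan–Meier values. Put

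$$D=\frac1n\sum_i(1-\Delta_i)\,|-\log(1-\tilde u_i)-\Lambda(X_i)|.$$

With $v=-\log(1-\tau)$, a censored weight equals $1-\exp\{-(v-y)_+\}$ at $y=-\log(1-u)$, which is $1$-Lipschitz in $y$. The censored observations therefore contribute at most $D$ to $n^{-1}\sum_i|\tilde\psi_i-\psi_i|(\tau)$.

The sets $\{i:\tilde u_i<\tau\}$ and $\{i:F(X_i)<\tau\}$ are initial segments. Hence the differences $\tilde\psi_i(\tau)-\psi_i(\tau)$ at events all have the same sign. By Lemma 5,

$$\frac1n\sum_i|\tilde\psi_i-\psi_i|(\tau)\le\Big|\frac1n\sum_i(\tilde\psi_i-\psi_i)(\tau)\Big|+2D\le\frac1n+|\mathbb P_n\psi(\tau)|+2D.$$

Let $\hat\Lambda$ be the Nelson–Aalen estimator. Up to the largest observation, $\hat\Lambda-\Lambda$ is a martingale whose optional variation is the sum, over events, of the inverse squared sizes of the risk sets [21]. Stop it at the $i$th order statistic, and put $l=n-i+1$. This gives

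$$\mathsf E(\hat\Lambda-\Lambda)^2(X_i)\le\sum_{j\ge l}j^{-2}\le2/l.$$

If observation $i$ is censored, then also

$$0\le-\log(1-\tilde u_i)-\hat\Lambda(X_i)\le\sum_{j>l}\frac1{j(j-1)}=\frac1l.$$

Thus $\mathsf ED\le2(1+\sqrt2)/\sqrt n$. Since $\mathsf E\|\mathbb P_n\psi\|\le1/(2\sqrt n)$, the bound on $\mathsf ER_n$ follows. By Lemma 5, changing one response changes $R_n$ by at most $10/n$, so McDiarmid's inequality gives the tail bound. □

**Lemma 7** Let $(\xi_i,Z_i)$ be i.i.d., with $\xi$ in a separable Hilbert space, $\|\xi\|\le1$ and $\mathsf E\|\xi\|^2\le\sigma^2$. Put $S=\sup_z\|(\mathbb P_n-P)\xi I(Z<z)\|$. For an absolute constant $C_0$, each of the bounds

$$S\le(4+\sqrt{2x})/\sqrt n,\qquad S\le C_0\{\sigma\sqrt{(1+x)/n}+x/n\}$$

holds with probability at least $1-e^{-x}$.

**Proof** Symmetrize, order the terms by $Z_i$, and apply Doob's $L^2$ inequality conditionally on the data. This gives $\mathsf ES\le4\min(\sigma,1)/\sqrt n$. The two bounds follow from the inequalities of McDiarmid and Bousquet, respectively. □

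**Lemma 8** $\sup_z\|T_k(z)\|^3\le3\omega_k$.

**Proof** Let $h=\|T_k(z_0)\|$ and $u_0=\mathsf P(Z_k<z_0)$. Since $\mathsf E\psi=0$, we have $h\le1-u_0$. Represent $Z_k$ as the quantile transform of a uniform variable $V$. When $u_0<V<u_0+h$, we have $Z_k\ge z_0$ and $\|T_k(Z_k)-T_k(z_0)\|\le V-u_0$. Hence $\omega_k\ge\int_0^h(h-y)^2\,\mathrm dy=h^3/3$. □

**Proof of Theorem 1** Undo the changes in the covariate, then those in the responses, and then replace $\tilde\psi_i$ by $\psi_i$. By Lemmas 5–7, with probability at least $1-2e^{-x}$,

$$\sup_z\|\hat T_k(z)-T_k(z)\|\le\varepsilon+9\varepsilon_0+(16+\sqrt{50x}+\sqrt{2x})/\sqrt n.$$

This also bounds $|\hat\omega_k^{1/2}-\|T_k\|_{k,n}|$. By Lemma 8 and Hoeffding's inequality, with probability at least $1-2e^{-x}$,

$$\big|\|T_k\|_{k,n}^2-\omega_k\big|\le(3\omega_k)^{2/3}\{\varepsilon+\sqrt{x/(2n)}\}.$$

Since $\omega_k\le1$, it follows that $|\|T_k\|_{k,n}-\omega_k^{1/2}|\le3^{2/3}\{\varepsilon+\sqrt{x/(2n)}\}$. Adding the two bounds proves (4).

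For $x=n\rho/2500$, the right side of (4) is at most $0.4\sqrt\rho$. Both $\sqrt2-1$ and $1/2$ exceed $0.4$, so the remaining claims follow by union bounds. □

## Appendix B: Proof of Theorem 2

All $O_P$ and $o_P$ terms are uniform in $k$ and in the adversary. Uniformity in $k$ comes from applying Lemma 7 with $x=3\log p$. By Assumption 3, $b+\sqrt{\log p/n}=O(r)$, $r\to0$ and $nr^2\to\infty$. In particular $R_n=o_P(r)$. We allow the law to vary with $n$, which gives uniformity over laws.

*Step 1: Decomposition.* Put

$$U_k=(\mathbb P_n-P)\psi I(Z_k<\cdot),\qquad N_k=(\mathbb P_n-P)\zeta_k,$$

$$c_k=\frac1n\sum_i\hat\psi_i\{I(Z_{ik}'<\cdot)-I(Z_{ik}<\cdot)\}\in\hat{\mathcal C}.$$

Then $\sup_z\|\hat T_k-T_k-U_k-c_k\|\le R_n$. Also

$$\sup_z\|U_k-N_k\|\le\sum_B\|(\mathbb P_n-P)\psi I(O\in B)\|.$$

The right side does not depend on $k$, and its mean is at most $\sqrt{J/n}=o(r)$. Thus, uniformly in $z$,

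$$\hat T_k=T_k+U_k+c_k+o_P(r)=T_k+N_k+c_k+o_P(r).\tag{B.1}$$

*Step 2: Location of the noise.* Fix $\gamma\in(0,1)$. Let $\Sigma_k=\mathsf E(\zeta_k\otimes\zeta_k)$ and $Q=(\Sigma_k+\gamma^2)^{-1/2}$. The support function of $\mathcal E_k$ is $\sigma_k(\phi)=\langle\phi,\Sigma_k\phi\rangle^{1/2}$, which is at most $1$ for unit $\phi$.

The vector $Q(\zeta_k-\mathsf E\zeta_k)$ has norm at most $2/\gamma$ and variance at most $1$ in every unit direction. Also $\mathsf E\|QN_k\|_k\le1/(\gamma\sqrt n)$. For $t\in\{a,b\}$, apply Bousquet's inequality with $x=n(t^2+\gamma^2r^2)/2$. For large $n$, with probability at least $1-e^{-x}$,

$$\|QN_k\|_k\le t+2\gamma r.$$

For unit $\phi$, we have $\langle\phi,N_k\rangle\le\|QN_k\|_k\{\sigma_k(\phi)+\gamma\}$. On the event above it follows that

$$\operatorname{dist}(N_k,t\mathcal E_k)=\sup_{\|\phi\|_k=1}\{\langle\phi,N_k\rangle-t\sigma_k(\phi)\}_+\le C_1\gamma r,\tag{B.2}$$

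where $C_1$ depends only on $\kappa$.

For $t=b$ we have $e^{-x}=o(1/s)$, and for $t=a$ we have $e^{-x}=o(d/p)$. A union bound and Markov's inequality give the following with probability tending to one: (B.2) holds with $t=b$ for all $k\in\mathcal A$, and it holds with $t=a$ for all but fewer than $d$ indices.

*Step 3: The estimated sets.* Since $|\hat\psi_i-\psi_i|\le1$, we have $n^{-1}\sum_i\|\hat\psi_i-\psi_i\|^2\le R_n$. Apply Lemma 7 to the vector of cell indicators, and then the Cauchy–Schwarz inequality. This gives

$$\sup_z\frac1n\sum_i|\hat G_k-G_k|(z\mid B(O_i))\le\varepsilon+O_P\big(\sqrt{J\log p/n}\big)=o_P(1).$$

At most $\varepsilon n$ entries of covariate $k$ are altered, so these bounds yield $n^{-1}\sum_i\|\hat\zeta_{ik}-\zeta_{ik}\|_k^2=o_P(1)$, where $\zeta_{ik}$ is the $i$th copy of $\zeta_k$. Lemma 7 also shows that $(\mathbb P_n-P)(\zeta_k\otimes\zeta_k)$ is $o_P(1)$ in Hilbert–Schmidt norm.

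The support function of $\hat{\mathcal E}_k$ is $(n^{-1}\sum_i\langle\phi,\hat\zeta_{ik}\rangle^2)^{1/2}$. It is therefore within $o_P(1)$ of $\sigma_k(\phi)$, uniformly over unit $\phi$. Hence $\hat{\mathcal E}_k$ and $\mathcal E_k$ are at Hausdorff distance $o_P(1)$ in $\|\cdot\|_k$.

In a generator of $\hat{\mathcal C}$, replace each $\hat\psi_i$ by $\psi_i$. The result lies in $\varepsilon\mathcal C_k$ almost surely. By the Cauchy–Schwarz inequality, the change has norm at most $\sqrt{\varepsilon R_n}=o_P(r)$. So every element of $\hat{\mathcal C}$ is within $o_P(r)$ of $\varepsilon\mathcal C_k$.

*Step 4: Change of norm.* Fix $M_0>0$. We claim that, uniformly over $k$ with $\|T_k\|_k\le M_0r$ and over $y\in a\hat{\mathcal E}_k+\hat{\mathcal C}$,

$$\|\hat T_k-y\|_{k,n}=\|\hat T_k-y\|_k+o_P(r).\tag{B.3}$$

Let $L=\lfloor\min(p,r^{-1/2})\rfloor$, which tends to infinity. Choose $-\infty=q_0<q_1<\dots<q_L=\infty$ with $F_k(q_l)=l/L$. Define $U_k^\circ(z)=U_k(q_l)$ on $(q_l,q_{l+1}]$. Apply Lemma 7 to $\xi=\psi I(q_l\le Z_k<q_{l+1})$, for which $\sigma^2=1/L$, and take a union bound over $(k,l)$. This gives

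$$\sup_z\|U_k-U_k^\circ\|=O_P(r/\sqrt L+r^2)=o_P(r).$$

Lemma 7 also gives $\sup_z\|U_k\|=O_P(r)$.

By (B.1), $\hat T_k-y=T_k+w+o_P(r)$ uniformly in $z$, where $w=U_k^\circ+c_k-y$. The function $w$ has the form $\sum_lw_lI(z_l<\cdot)$. Each of $c_k$ and $y$ has supremum norm at most $r$ and total jump size at most $2r$. Hence

$$\sup_z\|w\|=O_P(r),\qquad \sum_l\|w_l\|=O_P(Lr)=O_P(r^{1/2}).$$

Let $\mu$ be the empirical law of the $Z'_{ik}$ minus $F_k$. Lemma 8 gives $\sup_z\|T_k\|=O(r^{2/3})$. Apply Lemma 7 with $-Z_k$ in place of $Z$, and account for the $\varepsilon n$ altered entries. We obtain

$$\sup_z|\mu(z,\infty)|=O_P(r),\quad \sup_z\Big\|\int_{(z,\infty)}T_k\,\mathrm d\mu\Big\|=O_P(r^{5/3}),\quad \int\|T_k\|^2\,\mathrm d\mu=O_P(r^{7/3}).$$

The step function $\|w\|^2$ has total jump size $O_P(r^{3/2})$. Summing over jumps,

$$\int\|T_k+w\|^2\,\mathrm d\mu=O_P\big(r^{7/3}+r^{5/3}r^{1/2}+r\cdot r^{3/2}\big)=o_P(r^2).$$

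This proves (B.3).

*Step 5: Conclusion.* Choose $\gamma$ with $C_1\gamma<\eta$.

Suppose that $k\in\mathcal N$ satisfies (B.2) with $t=a$. By Lemma 8, $T_k\equiv0$. By Step 3, some $\hat e\in\hat{\mathcal E}_k$ satisfies $\|N_k-a\hat e\|_k\le C_1\gamma r+o_P(r)$. Taking $y=a\hat e+c_k$ in (B.1) and (B.3) gives $\hat D_k\le C_1\gamma r+o_P(r)$. So $k$ is not selected.

Suppose that $k\in\mathcal A$ and $\|T_k\|_k\le M_0r$. By Steps 2 and 3, and by symmetry and convexity, $y-c_k-N_k$ is within $C_1\gamma r+o_P(r)$ of $K_k$ for every $y\in a\hat{\mathcal E}_k+\hat{\mathcal C}$. Then (B.1) and (B.3) give $\hat D_k\ge(2\eta-C_1\gamma)r-o_P(r)$. So $k$ is selected.

Finally, (4) with $x=2\log p$ shows that, with probability tending to one,

$$\hat D_k\ge\hat\omega_k^{1/2}-r\ge\|T_k\|_k-C_2r\quad\text{for all }k,$$

where $C_2$ depends only on $\kappa$. Taking $M_0=C_2+\eta$ covers the remaining $k\in\mathcal A$. □

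## Appendix C: Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3**

*Step 1: The alternative.* Fix a small $\gamma>0$, and write $e=\mathsf E_0(g\zeta_0)$. Since $\mathsf E_0(\zeta_0\mid O)=0$, we may centre $g$ given $O$. After truncating, recentring and shrinking, we obtain a bounded $g$ with

$$\mathsf E_0(g\mid O)=0,\qquad \theta=(\mathsf E_0g^2)^{1/2}\in(0,1),\qquad \|\mathsf E_0(g\zeta_0)-e\|_0\le\gamma.$$

If $e=0$, take any sufficiently small nonzero centred $g$.

There is also a bounded function $h(z\mid O)$ on $[0,1]$ with

$$\int h\,\mathrm dz=0,\qquad \mathsf E\int h_+\,\mathrm dz<1,\qquad \Big\|\mathsf E\Big\{\psi\int_0^{\cdot}h\,\mathrm dz\Big\}-c\Big\|_0\le\gamma.$$

To construct it, consider a generator of $\mathcal C_0$. We may take $z,z'\in[0,1]$. Let $S$ be the event that $\psi(O)$ lies in a small ball around $\psi^*$. Multiply $I_S/\mathsf P(S)$ by the difference of the uniform densities on short intervals at $z$ and $z'$. This approximates the generator. Take a finite convex combination of such functions and shrink it slightly.

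Put $\varepsilon_1=\varepsilon I(\varepsilon\ge\gamma a)$, and define

$$f_1=f_0\{1+(a+b)g\}+2\varepsilon_1h.$$

For large $n$ this is a conditional density, and $f_1/f_0=1+O(r)$. The signal function of $f_0$ is zero by Lemma 8. That of $f_1$ is therefore

$$T=(a+b)\mathsf E_0(g\zeta_0)+2\varepsilon_1\mathsf E\Big\{\psi\int_0^\cdot h\,\mathrm dz\Big\}.$$

It is within $\gamma(a+b+2\varepsilon+2a)$ of $(a+b)e+2\varepsilon c$. For small $\gamma$ this proves (i).

*Step 2: The adversary.* Put

$$q_0=f_0+\varepsilon_1h,\qquad q_1=f_1-\varepsilon_1h=q_0+(a+b)gf_0.$$

Given the responses, the adversary applies maximal couplings independently to all entries. They turn $f_0$ into $q_0$ for $k\notin\mathcal A$, and $f_1$ into $q_1$ for $k\in\mathcal A$. An entry in row $i$ changes with probability $\varepsilon_1\int h_+(z\mid O_i)\,\mathrm dz$.

If $\varepsilon_1>0$, then $\varepsilon n\ge\gamma an\gg\log p$. By the law of large numbers and Chernoff's bound, with probability tending to one no column has more than $\varepsilon n$ changes. The adversary does nothing on the exceptional event. This alters probabilities by $o(1)$, so we may assume that the columns are drawn from $q_0$ and $q_1$.

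*Step 3: Likelihood ratios.* Condition on an infinite response sequence for which $n^{-1}\sum_i\mathsf E_0(g^2\mid O_i)\to\theta^2$. Let $L_k=\prod_i(q_1/q_0)(Z_{ik}'\mid O_i)$ and $m=n(a+b)^2$, so that $m\to\infty$.

We have $q_1/q_0=1+(a+b)gf_0/q_0$. Here $gf_0/q_0$ is bounded, is centred under $q_0$, and converges uniformly to $g$. A Taylor expansion gives, for every real $\lambda$,

$$m^{-1}\log\mathsf E_{q_0}L_k^\lambda\to\lambda(\lambda-1)\theta^2/2,\qquad m^{-1}\log\mathsf E_{q_1}L_k^\lambda\to\lambda(\lambda+1)\theta^2/2.$$

The Gärtner–Ellis theorem [22, Theorem 2.3.6] states that a finite, differentiable limit of this kind yields a large deviation principle whose rate is its Legendre transform. Thus $m^{-1}\log L_k$ has rate $(x+\theta^2/2)^2/(2\theta^2)$ under $q_0$, and rate $(x-\theta^2/2)^2/(2\theta^2)$ under $q_1$.

Passing to a subsequence, assume that $a/(a+b)\to\alpha$. Assumption 3 gives $\alpha>0$. With $\beta=1-\alpha$,

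$$\log(p/d)=\{\alpha^2/2+o(1)\}m,\qquad \log s=\{\beta^2/2+o(1)\}m.$$

Take $y=\alpha-(1-\theta)/2$ and $\ell=\exp\{m(\theta y-\theta^2/2)\}$. Then $y_+<\alpha$ and $\theta-y<\beta$, and

$$\mathsf P_{q_0}(L_k>\ell)=e^{-my_+^2/2+o(m)},\qquad \mathsf P_{q_1}(L_k\le\ell)=e^{-m(\theta-y)_+^2/2+o(m)}.$$

It follows that $(p-s)\mathsf P_{q_0}(L_k>\ell)/d\to\infty$. If $\theta\ge y$, then $s\,\mathsf P_{q_1}(L_k\le\ell)\to\infty$. If $\theta<y$, then $\mathsf P_{q_1}(L_k\le\ell)\to1$.

The columns are conditionally independent. So, for every fixed integer $N$, the following holds with probability tending to one:

$(*)$ Some $i\in\mathcal A$ has $L_i\le\ell$, and at least $(N+1)d$ indices $j\notin\mathcal A$ have $L_j>\ell$.

*Step 4: Exchanging two indices.* Fix the data and the output $\hat{\mathcal A}$. The posterior probability of a set $A$ of size $s$ is proportional to $\prod_{k\in A}L_k$. Let $\mathcal G$ be the family of such sets that satisfy $(*)$, $A\subseteq\hat{\mathcal A}$ and $|\hat{\mathcal A}\setminus A|<d$.

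For each $A\in\mathcal G$, choose one $i$ as in $(*)$. At least $Nd$ indices $j\notin\hat{\mathcal A}$ have $L_j>\ell$. Each gives a set $A'=(A\setminus\{i\})\cup\{j\}$ whose posterior probability is at least that of $A$.

A given $A'$ arises at most $d$ times. Indeed, $j$ is its only element outside $\hat{\mathcal A}$, and $i$ belongs to $\hat{\mathcal A}\setminus A'$, which has at most $d$ elements. Hence $\mathcal G$ has posterior probability at most $1/N$.

The conditional success probability is therefore at most $1/N+o(1)$. Since $N$ and the subsequence are arbitrary, bounded convergence proves (ii). □

**Proof of Corollary 4** We first prove (7). The radius of $\mathcal E_0$ is $\sqrt{\lambda_1}$, which is positive because $\zeta_0$ is not almost surely zero.

An event with $F(X)=u$ has $\|\psi\|^2=\{u^3+(1-u)^3\}/3\le1/3$. A censored $\psi$ is an average of such functions. For every $v>0$,

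$$\mathsf P\{\Delta=1,\Lambda(X)\le v\}=\mathsf E\{\Lambda(X)\wedge v\}>0,$$

so events with $u$ arbitrarily near zero have positive probability. The radius of $\mathcal C_0$ is thus $1/\sqrt3$.

The upper bound in (7) is the triangle inequality. For the lower bound, add points of maximal norm in the two summands, with signs chosen so that their inner product is nonnegative. In particular $\rho^*\asymp r^2$.

Next take nested partitions that generate the Borel sets, refined slowly enough to meet the conditions on $J$. By martingale convergence, replacing $P_0(Z<\cdot\mid O)$ by $P_0(Z<\cdot\mid B(O))$ changes $\zeta_0$ by $o(1)$ in mean square.

Suppose that the conditional density of $Z_k$ is within a factor $1\pm\delta_n$ of $f_0$. Then $\|\cdot\|_k=\{1+O(\delta_n)\}\|\cdot\|_0$ and $\mathcal C_k=\mathcal C_0$. The conditional distribution functions and the second moments change by $O(\delta_n)$. Comparing support functions shows that $K_k$ and $K_0$ are at Hausdorff distance $o(r)$.

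Consequently $\omega_k\ge(1+\gamma)\rho^*$ implies the signal condition of Theorem 2, for a sufficiently small fixed $\eta$ and large $n$. This proves the positive assertion.

Finally, $\mathcal E_0$ is compact because $\mathsf E_0(\zeta_0\otimes\zeta_0)$ has finite trace. The set $\mathcal C_0$ is compact because its generators form a precompact set. Choose $(e_n,c_n)\in\mathcal E_0\times\mathcal C_0$ attaining $\rho^*$. Every subsequence has a further subsequence along which $(e_n,c_n)\to(e,c)$. Apply Theorem 3 to this limit with small $\eta$. Along that subsequence its models eventually belong to $\mathcal M((1-\gamma)\rho^*)$, which proves the negative assertion. □
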